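# Optimal rates of posterior convergence for log-concave priors in generalised linear inverse problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Bayesian selection of a solution to an ill-posed problem

If a matrix $A$ has a null space, data that depend on $x$ through $Ax$ cannot determine $x$, however small the noise level $\tau$ is. The prior distribution then decides which solution is reported. With a suitably scaled prior density proportional to $\exp(-g(x)/\gamma^2)$, the posterior distribution concentrates at
$$x^\star=\arg\min_{Ax=Ax_{\rm true}} g(x).\tag{1}$$
Bochkina (2012) proved this for generalised linear inverse problems with smooth $g$. After optimising $\gamma$, her bound on the rate of convergence in the Ky Fan metric is $[\tau\log(1/\tau)]^{1/3}$. For well-posed problems she obtains the parametric rate $[\tau\log(1/\tau)]^{1/2}$.

The cube root appears already for $x=(u,z)\in\mathbb R^2$, $Y\sim N(u,\tau)$ and the prior $N(0,\gamma^2I)$. The posterior spread of $z$ is $\gamma$, the bias in $u$ is of order $\tau/\gamma^2$, and the two balance at $\tau^{1/3}$. Here the loss can be avoided by shrinking $z$ only. In general, however, the points (1) form a curved surface as $x_{\rm true}$ varies, and a log-concave density that is large along a surface is also large on its convex hull.

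This suggests the following question. *Given a rule for selecting $x^\star$, how fast can the posterior distribution converge to it, if any log-concave prior may be used at each noise level?*

### 1.2 Convergence of the posterior distribution

Ky Fan rates for Gaussian linear problems were obtained by Hofinger and Pikkarainen (2007). The results of Bochkina (2012) were complemented by Bochkina and Green (2014) for solutions on the boundary, and by Bochkina and Rodrigues (2023) for heterogeneous noise. These papers study priors of a specified form.

Limitations of classes of priors or penalties are known in other settings. Castillo *et al.* (2015) showed that the Laplace prior cannot control both the bias and the posterior spread in sparse regression. Agapiou and Wang (2024) gave lower bounds for Gaussian priors over Besov classes, and Celentano and Montanari (2022) for convex penalised estimators under random design. In our problem the surface is known, and point estimation at the parametric rate is straightforward.

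The closest deterministic results come from control theory. Baes *et al.* (2008) realised continuous maps as solutions of parametric convex programs, and Hempel *et al.* (2015) built such programs from differences of convex functions. The upper bound in Theorem 1 uses the same kind of construction. We know of no earlier work on the best rate at which a log-concave prior can realise a given selection rule.

### 1.3 Main results of the paper

**Summary.** Write $x=(u,z)$, where $u\in\mathbb R^r$ is identified by the data and $z\in\mathbb R^m$ lies in the null space. A selection rule is a map $z=s(u)$. In fixed dimension we find the best rate for every Lipschitz $s$, up to a constant. When $m$ may grow, we find the best rate over every Hölder class of order $\alpha\ge1$, up to logarithmic factors.

**Finite dimensional problem.** The best rate is determined by how well $s$ can be approximated by differences of Lipschitz convex functions (Theorem 1). It is parametric if and only if each coordinate of $s$ is such a difference. For smooth nondegenerate convex $g$, another prior therefore has the same limit (1) and no cube root. In contrast, for some strongly convex $g$ with Lipschitz gradient, no log-concave priors improve on $[\tau\log(1/\tau)]^{1/3}$.

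**Growing dimension.** For $\alpha$-Hölder selections the best worst-case rate is $\tau^\beta$, up to logarithmic factors, with the following exponents.

| Priors | Null space | $\beta$ |
|---|---|---|
| arbitrary | any dimension | $1/2$ |
| log-concave | fixed dimension | $\min\{1/2,\ \alpha/(\alpha+2)\}$ |
| log-concave | growing dimension | $\min\{1/2,\ \alpha/(\alpha+\max(2,1+r/2))\}$ |

Thus a large null space leaves the exponent unchanged for rank one or two. From rank three onwards, the smoothness needed for the exponent $1/2$ rises from $2$ to $1+r/2$ (Theorem 2).

Section 2 describes the model, and Section 3 reduces the Ky Fan distance to two properties of the prior. Sections 4 and 5 treat fixed and growing dimension, and Section 6 is a discussion. The appendix contains the proofs.

## 2 Model formulation

### 2.1 Generalised linear inverse problems

Let $A\in\mathbb R^{n\times p}$ have rank $r\ge1$, with $m=p-r\ge1$. We use orthonormal coordinates $u$ on the range of $A^T$ and $z$ on the null space of $A$. The likelihood is
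$$p(y\mid x)=C_{y,\tau}\exp\{-f_y(u)/\tau\},$$
and the exact data are $y(u)=G(Ax)$ for a continuous link function $G$.

The true value of $u$ lies in a compact convex set $K\subset\mathbb R^r$ with nonempty interior, and we place the origin in this interior. Write $\mathbb P_w$ for the law of $Y$ when $u=w$, and put
$$L=\log(1/\tau),\qquad \sigma=\sqrt{\tau L}.$$
The Ky Fan distance between random elements of a metric space is $\rho_{\rm K}(\xi,\xi')=\inf\{\varepsilon>0:\mathbb P(d(\xi,\xi')>\varepsilon)<\varepsilon\}$.

**Assumptions on the likelihood.**

1. The function $(y,u)\mapsto f_y(u)$ extends to a $C^2$ function on a neighbourhood of $y(K)\times K$.
2. For $w\in K$, the function $f_{y(w)}$ has its unique minimum over $K$ at $w$, with zero gradient and positive definite Hessian there.
3. For some $M$ and all small $\tau$, $\rho_{\rm K}(Y,y(w))\le M\sigma$ under $\mathbb P_w$, for every $w\in K$.

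These hold, for example, for Gaussian, rescaled Poisson and Gamma observations with the identity link. In the last two cases the means must be positive on $K$.

### 2.2 Selections and prior distributions

A *selection* is a map $s:K\to\mathbb R^m$ with Lipschitz constant at most $\ell$ in the Euclidean norm $|\cdot|$. Its target is $x^\star(u)=(u,s(u))$. For instance, (1) corresponds to $s(u)=\arg\min_z g(u,z)$. If $x_{\rm true}$ lies on the graph of $s$, the target is $x_{\rm true}$.

A prior $\pi$ is *log-concave* if it has density $e^{-V}$ with $V:\mathbb R^p\to(-\infty,\infty]$ convex. It may be improper, and may depend in any way on $\tau$ and $s$, but not on the data. We factorise it as
$$\pi(du,dz)=e^{-v(u)}\,du\ \mu_u(dz),\tag{2}$$
where $\mu_u$ is the conditional distribution of $z$. The data do not change $\mu_u$.

Positive constants $c,C$ may change from line to line. They may depend on $r$, $K$, the likelihood, $\ell$, and the exponents $a$ and $\alpha$ below. They do not depend on $m$, except in Section 4. All statements are for $\tau\le\tau_0$, where $\tau_0$ has the same dependence.

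## 3 Ky Fan distance and the best attainable rate

We equip the probability measures on $\mathbb R^p$ with the Prokhorov metric. Then $\rho_{\rm K}(\mu_{\rm post},\delta_{x^\star(w)})$ is the infimum of those $\varepsilon$ for which
$$\mathbb P_w\big\{\mu_{\rm post}(|x-x^\star(w)|>\varepsilon)\le\varepsilon\big\}\ge1-\varepsilon.\tag{3}$$
Data for which the posterior is undefined are excluded from the event in (3).

**Definition 1.** The error of a prior, and the best log-concave rate, are
$$\mathcal E_\tau(\pi,s)=\sup_{w\in K}\rho_{\rm K}(\mu_{\rm post},\delta_{x^\star(w)}),\qquad R_\tau(s)=\inf_{\pi\ \text{log-concave}}\mathcal E_\tau(\pi,s).$$

Without log-concavity the best rate is always parametric.

**Lemma 1.** *For every selection, the infimum of $\mathcal E_\tau(\pi,s)$ over all priors lies between $c\sigma$ and $C\sigma$.*

The error is small when $v$ is not too steep and $\mu_u$ is concentrated near $s(u)$.

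**Proposition 1.** *Let the prior (2) be supported on $K\times\mathbb R^m$. Assume that $v$ is $\Lambda$-Lipschitz on $K$ and that $\mu_u(|z-s(u)|>\varepsilon)\le\tau$ for all $u\in K$. Then*
$$\mathcal E_\tau(\pi,s)\le C(\sigma+\tau\Lambda+\varepsilon).$$

For log-concave priors there is a converse, with constants free of $m$. Let $B(u,d)$ be the closed ball, and let $K_d=\{u:B(u,d)\subset K\}$.

**Proposition 2.** *Fix $a>0$. Let $\pi$ be log-concave with $\mathcal E_\tau(\pi,s)<\varepsilon$, where $\sigma\le\varepsilon\le\tau^a$. Then $v$ is finite and $C\varepsilon/\tau$-Lipschitz on $K_{C\varepsilon}$. For every $u$ in this set, and $\lambda=aL/(8\varepsilon)$,*
$$\int e^{\lambda|z-s(u)|}\,d\mu_u\le e^{CL},\qquad \int|z-s(u)|^2\,d\mu_u\le C\varepsilon^2.\tag{4}$$

## 4 Rates of convergence in fixed dimension

In this section the constants may also depend on $m$. The notion of a control function is due to Veselý and Zajíček (1989).

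**Definition 2.** A function $\phi:K\to\mathbb R$ *controls* $t:K\to\mathbb R^m$ if $\phi+\langle e,t\rangle$ is convex for every unit vector $e$. Let $\|t\|_{\rm dc}$ be the infimum of the Lipschitz constants of such $\phi$.

For Lipschitz $t$, this quantity is finite exactly when each coordinate of $t$ is a difference of two Lipschitz convex functions.

**Theorem 1.** *For every selection $s$,*
$$R_\tau(s)\asymp\inf_{t:K\to\mathbb R^m}\Big\{\sup_K|s-t|+\sigma\sqrt{1+\|t\|_{\rm dc}}\Big\}.\tag{5}$$
*The constants depend on $s$ only through $\ell$.*

**Corollary 1.** *The following statements are equivalent.*

1. *$R_\tau(s)=O(\sigma)$ along some sequence $\tau\to0$.*
2. *$\|s\|_{\rm dc}<\infty$.*
3. *For some convex $g$ independent of $\tau$, the prior $\exp(-g/\gamma^2)$ with $\gamma^2=\sqrt{\tau/L}$ has error $O(\sigma)$.*

**Example 1.** Let $s$ be given by (1), where $g$ is convex and has a locally Lipschitz Hessian that is positive definite on the null space of $A$. By the implicit function theorem $s$ has a Lipschitz derivative, so $C_s|u|^2$ controls $s$ for some $C_s$. The penalty
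$$|z-s(u)|+C_s|u|^2,\qquad u\in K,$$
selects the same solutions as $g$, and its posterior converges to them at the parametric rate.

For less smooth penalties this is impossible. For $\alpha\ge1$ and $j=\lceil\alpha\rceil-1$, let $\mathcal H^\alpha_m$ be the class of maps $s:\mathbb R^r\to\mathbb R^m$ with the following two properties. All partial derivatives of orders $0,\dots,j$ have Euclidean norm at most 1, and those of order $j$ are $(\alpha-j)$-Hölder with constant 1.

**Corollary 2.**

1. *Every selection satisfies $R_\tau(s)\le C(\tau L)^{1/3}$.*
2. *If $r\ge2$, there is a strongly convex $g$ with Lipschitz gradient whose selection (1) is Lipschitz and satisfies $R_\tau(s)\ge c(\tau L)^{1/3}$ for all small $\tau$.*
3. *For $\alpha\ge1$, $\ \sup_{s\in\mathcal H_m^\alpha}R_\tau(s)\asymp(\tau L)^{\min\{1/2,\ \alpha/(\alpha+2)\}}$.*

## 5 Rates of convergence with growing dimension

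Now $K$ and the likelihood, as a function of $u$, stay fixed while $m$ is unrestricted. This corresponds to refining the discretisation of an unknown function while keeping the same measurements.

**Theorem 2.** *Let $\alpha\ge1$, $q=\max(2,1+r/2)$ and $\beta=\min\{1/2,\alpha/(\alpha+q)\}$. Then*
$$cL^{-1/3}\tau^\beta\ \le\ \sup_{m\ge1}\ \sup_{s\in\mathcal H^\alpha_m}R_\tau(s)\ \le\ CL^2\tau^\beta .$$
*The lower bound is attained with $m\le CL\,\tau^{-r/(\alpha+q)}$.*

**Example 2.** For $\alpha=2$, the smoothness in Example 1, the exponent is $4/(r+6)$ when $r\ge2$. It is parametric for $r=2$, equals $1/3$ for $r=6$, and tends to zero as the rank grows.

The lower bound rests on two inequalities. Call a log-concave probability density $e^{-V}$ on $\mathbb R^{r+m}$ *regular* if $V$ is finite and smooth with bounded Hessian. Let $\bar z(u)$ and $\Sigma(u)$ be the mean and covariance of $\mu_u$. Write $\Delta_dF(u)=F(u+d)+F(u-d)-2F(u)$ and $\partial_j=\partial/\partial u_j$.

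**Lemma 2.** *For a regular density with $m\ge2$, and a universal constant $C$,*
$$|\Sigma(u)^{-1/2}\Delta_d\bar z(u)|\le C\,(1+\Delta_dv(u)),\tag{6}$$
$$\|\Sigma^{-1/2}(\partial_j\Sigma)\Sigma^{-1/2}\|_{\rm HS}^2\le C\log m\ \partial_j^2v.\tag{7}$$

By (6), if the graph bends in some direction, then the conditional variance in that direction cannot be very small at nearby points. Since the total variance is limited, it must be small at most other points. By (7), this change requires curvature of $v$, which biases the posterior. The amount of curvature is governed by the capacity of a small ball in $\mathbb R^r$, and this is where rank two becomes critical.

For the upper bound we give the wavelet coefficients of $s$ Laplace weights whose scales vary with $u$, and then pass to a log-concave minorant.

## 6 Discussion

The cube root can be removed for smooth selections in fixed dimension, but it is the exact cost of log-concavity for some Lipschitz ones. With a large null space, even selections with bounded curvature converge more slowly than $\tau^{1/2}$ once $r\ge3$. By Lemma 1, none of these losses is due to a lack of information in the data.

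Inequality (7) uses the bound of Klartag (2023) on the Kannan–Lovász–Simonovits constant. The dimension-free bound in the preprint of Bizeul *et al.* (2026, Theorem 1.1) removes $\log m$ from (7), and with it the factor $L^{-1/3}$ in Theorem 2. We have not determined the exact logarithmic factor in that theorem, the rate for intermediate values of $m$, or the effect of growing rank.

## A Appendix: proofs

We use the following known results.

**Prékopa–Leindler inequality** (Prékopa, 1973). Let $0<\theta<1$. If nonnegative measurable functions satisfy $F(\theta z+(1-\theta)z')\ge F_1(z)^\theta F_0(z')^{1-\theta}$ for all $z,z'$, then $\int F\ge(\int F_1)^\theta(\int F_0)^{1-\theta}$. In particular, marginals of log-concave functions are log-concave.

**Borell's lemma** (Borell, 1974). For a log-concave random vector $X$, a seminorm $\|\cdot\|$ and $k\ge0$, we have $\mathbb P\{\|X\|>k(\mathbb E\|X\|^2)^{1/2}\}\le Ce^{-ck}$, with universal constants.

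**Poincaré inequality** (Klartag, 2023, Theorem 1.2 and (1.4)). If $X$ is log-concave in $\mathbb R^m$, $m\ge2$, with mean zero and identity covariance, then ${\rm Var}\,F(X)\le C\log m\,\mathbb E|\nabla F(X)|^2$ for smooth $F$, with $C$ universal.

**Convex extension** (Azagra *et al.*, 2018, Theorem 2.4). Let $F_0$ be differentiable, and suppose that for some $c>0$ and all $x,x'$ in a set $E$,
$$F_0(x)-F_0(x')-\langle\nabla F_0(x'),x-x'\rangle\ge c|\nabla F_0(x)-\nabla F_0(x')|^2.$$
Then some convex function on $\mathbb R^p$ with Lipschitz gradient has the same values and gradients as $F_0$ on $E$.

Let $\mathcal Y_w=B(y(w),2M\sigma)$, so that $\mathbb P_w(Y\in\mathcal Y_w)\ge1-2M\sigma$. By Assumptions 1 and 2 and compactness, there is $\delta>0$ such that, for all $w\in K$ and $y\in\mathcal Y_w$,
$$cI\preceq\nabla^2f_y\preceq CI\ \text{ on }B(w,\delta),\qquad |\nabla f_y-\nabla f_{y(w)}|\le C\sigma\ \text{ on }K\cup B(w,\delta),\tag{8}$$
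$$c|u-w|^2-C\sigma|u-w|\le f_y(u)-f_y(w)\le C|u-w|^2+C\sigma|u-w|\quad(u\in K).\tag{9}$$

### A.1 Proofs of the results in Section 3

*Proof of Proposition 1.* Put $b=\sigma+\tau\Lambda$. We may assume $b\le1$. Let $y\in\mathcal Y_w$ and $d=|u-w|$. By (9), the posterior density of $u$ is proportional to a function lying between
$$\exp\{-(Cd^2+Cbd)/\tau\}\quad\text{and}\quad\exp\{-(cd^2-Cbd)/\tau\}.$$
Its integral over $K\cap B(w,\tau)$ is at least $c\tau^r$. Since $b^2\ge\tau L$, the function is at most $\tau^{r+1}$ where $d>C_1b$, for $C_1$ large enough.

Hence, outside a set of posterior probability $C\tau$, we have $|u-w|\le C_1b$ and $|z-s(u)|\le\varepsilon$. These give $|x-x^\star(w)|\le(1+\ell)C_1b+\varepsilon$, and (3) completes the proof. ∎

*Proof of Lemma 1.* For the upper bound, apply Proposition 1 with $v$ constant and $\mu_u$ uniform on $B(s(u),\sigma)$.

For the lower bound, take $w,w'\in K$ with $|w-w'|=\eta\sigma$. By (9), if the constant $\eta$ is small, then $p(y\mid w')\ge\tau^{1/4}p(y\mid w)$ on $\mathcal Y_w$. Suppose that $\mathcal E_\tau<\varepsilon=\eta\sigma/3$. Consider the event that $Y\in\mathcal Y_w$ and the posterior gives mass at least $1-\varepsilon$ to $B(x^\star(w),\varepsilon)$. It has probability at least $1/2$ under $\mathbb P_w$ and at most $\varepsilon$ under $\mathbb P_{w'}$. So $\varepsilon\ge\tau^{1/4}/2$, which is false for small $\tau$. ∎

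The next lemma transfers concentration from a joint distribution to an individual conditional distribution.

**Lemma 3.** *Let $P$ be a log-concave probability density on $\mathbb R^{r+m}$ that gives mass at most $\varepsilon\le1/2$ to the complement of $B(x_0,\varepsilon)$. Let $P_1$ be its $u$-marginal and $\mu_u$ its conditional distributions. If $P_1(u)\ge e^{-T}\sup P_1$, then for all real $k\ge2$,*
$$\mu_u\{z:|(u,z)-x_0|>2k\varepsilon\}\le e^T(2^{r+1}\varepsilon)^k.$$

*Proof.* Denote the left side by $\kappa$ and put $\theta=1/k$. Split $P_1=P_{\rm in}+P_{\rm out}$ into the contributions of the ball and its complement. If $|x-x_0|>2k\varepsilon$ and $x'$ is in the ball, then $\theta x+(1-\theta)x'$ is outside the ball. For every $w$, the Prékopa–Leindler inequality in $z$ therefore gives
$$P_{\rm out}(\theta u+(1-\theta)w)\ge(\kappa P_1(u))^\theta P_{\rm in}(w)^{1-\theta}\ge(\kappa e^{-T})^\theta P_{\rm in}(w).$$
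Integrating over $w$ yields $(1-\theta)^{-r}\varepsilon\ge(\kappa e^{-T})^\theta/2$. Since $\theta\le1/2$, the lemma follows. ∎

*Proof of Proposition 2.* For each $w\in K$, choose $y\in\mathcal Y_w$ for which the event in (3) occurs. This is possible because $\varepsilon+2M\sigma<1$. Condition the corresponding posterior on $u\in B(w,\delta)$. By (8) the result is log-concave, and it satisfies the hypothesis of Lemma 3 with $x_0=x^\star(w)$. Its $u$-marginal is proportional to $e^{-H_w}$, where $H_w=v+f_y/\tau$ on $B(w,\delta)$.

**1. Finiteness.** The function $v$ is convex, and it is finite on a subset of positive measure of each $B(w,\varepsilon)$. So it never equals $-\infty$. Every $u\in K_{2\varepsilon}$ is interior to its domain. Otherwise a separating hyperplane through $u$ would give a point of $K$ at distance at least $2\varepsilon$ from the domain.

**2. Lipschitz bound.** Let $w\in K_{8\varepsilon}$. Lemma 3 with $T=1$ and $k=2$ shows that $\{H_w\le\inf H_w+1\}\subset B(w,4\varepsilon)$. Thus $H_w$ has a minimiser $\hat u\in B(w,4\varepsilon)$. The vector $\hat\xi=-\nabla f_y(\hat u)/\tau$ is a subgradient of $v$ at $\hat u$, and $|\hat\xi|\le C\varepsilon/\tau$ by (8).

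Now let $\xi\ne0$ be a subgradient of $v$ at $u\in K_{16\varepsilon}$, and take $w=u+8\varepsilon\xi/|\xi|$. Monotonicity of subgradients gives
$$4\varepsilon|\xi|\le\langle\xi,\hat u-u\rangle\le\langle\hat\xi,\hat u-u\rangle\le12\varepsilon|\hat\xi|.$$
Hence $|\xi|\le C\varepsilon/\tau$.

**3. Conditional distributions.** Let $u\in K_{C_1\varepsilon}$ with $C_1$ large, and let $\xi$ be a subgradient of $v$ at $u$. By (8) and Step 2, the continuous field $\Psi(w)=-\nabla f_{y(w)}(u)-\tau\xi$ satisfies
$$\langle\Psi(w),w-u\rangle\ge c|w-u|^2-C\varepsilon|w-u|>0\quad\text{when }|w-u|=C_1\varepsilon.$$
By Brouwer's theorem it vanishes at some $w\in B(u,C_1\varepsilon)$.

For this $w$, (8) shows that $H_w$ has a subgradient of norm at most $C\sigma/\tau$ at $u$. As $H_w$ is strongly convex with modulus $c/\tau$, we get $H_w(u)-\inf H_w\le C\sigma^2/\tau=CL$.

Apply Lemma 3 with $T=CL$, using $2^{r+1}\varepsilon\le e^{-aL/2}$ and $|s(u)-s(w)|\le C\varepsilon$. After enlarging $C$, this gives
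$$\mu_u(|z-s(u)|>k\varepsilon)\le e^{CL-akL/4}\qquad\text{for all }k\ge0.$$
Integrating this tail bound, truncated at 1, proves (4). ∎

### A.2 Proofs of the results in Section 4

*Proof of Theorem 1.* **Upper bound.** Let a $D$-Lipschitz function $\phi$ control $t$. On $K\times\mathbb R^m$ put
$$V(u,z)=\lambda\big(|z-t(u)|+\phi(u)\big)=\lambda\sup_{|e|=1}\{\langle e,z\rangle+\phi(u)-\langle e,t(u)\rangle\},\tag{10}$$
and put $V=\infty$ elsewhere. This is a convex function, and $v=\lambda\phi+{\rm const}$.

Under $\mu_u$, the variable $\lambda|z-t(u)|$ has the Gamma distribution with shape $m$, so it exceeds $CL$ with probability at most $\tau$. Proposition 1 gives
$$\mathcal E_\tau\le C\big(\sigma+\tau\lambda D+L/\lambda+\sup_K|s-t|\big).\tag{11}$$
The choice $\lambda=L/(\sigma\sqrt{1+D})$ proves the upper bound.

Extend $s$ to a Lipschitz map on $\mathbb R^r$, and let $t$ be its convolution with a smooth, even, compactly supported kernel of bandwidth $h$. Then $|s-t|\le Ch$, and $Ch^{-1}|u|^2$ controls $t$. Taking $h=\sigma^{2/3}$ gives
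$$R_\tau(s)\le C\sigma^{2/3}.\tag{12}$$

**Lower bound.** Put $\varepsilon=2R_\tau(s)+\sigma$. Then $\varepsilon\le CR_\tau(s)$ by Lemma 1, and $\varepsilon\le\tau^{1/4}$ by (12). Apply Proposition 2 to a log-concave prior with error less than $\varepsilon$. With $\lambda$ as in that proposition, define
$$v_j(u)=-\log\int e^{\lambda z_j-V(u,z)}\,dz,\qquad j=1,\dots,m.$$
These functions are convex, since their exponentials $e^{-v_j}$ are marginals of log-concave functions. By (4) and Jensen's inequality,
$$|v_j-v+\lambda s_j|\le CL\quad\text{on }K_{C\varepsilon}.\tag{13}$$
If $\xi\neq0$ is a subgradient of $v_j$ at $u\in K'=K_{(C+1)\varepsilon}$, then
$$\varepsilon|\xi|\le v_j(u+\varepsilon\xi/|\xi|)-v_j(u)\le C\varepsilon^2/\tau+\lambda\ell\varepsilon+CL\le C\varepsilon^2/\tau.$$
So $v_j$ is $C\varepsilon/\tau$-Lipschitz on $K'$.

On $K'$ set $t_j=(v-v_j)/\lambda$ and $\phi=\sum_j(v+v_j)/\lambda$. For a unit vector $e$, the function
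$$\phi+\langle e,t\rangle=\lambda^{-1}\sum_j\{(1+e_j)v+(1-e_j)v_j\}$$
is convex. Moreover, $\phi$ is $C\varepsilon^2/\sigma^2$-Lipschitz, and $|t-s|\le C\varepsilon$ by (13).

Finally, compose $t$ and $\phi$ with $u\mapsto(1-C_2\varepsilon)u$, which maps $K$ into $K'$ for large $C_2$. Since $s$ is Lipschitz, the same bounds then hold on $K$. The right side of (5) is therefore at most $C\varepsilon\le CR_\tau(s)$. ∎

*Proof of Corollary 1.* Under statement 1, Theorem 1 gives maps converging uniformly to $s$ whose control functions have bounded Lipschitz constants. Normalise these functions to vanish at the origin. By the Arzelà–Ascoli theorem a subsequence converges, and its limit controls $s$. This proves statement 2.

Statement 3 follows from statement 2 by (10) and (11), with $t=s$ and $\lambda=\sqrt{L/\tau}$. It clearly implies statement 1. ∎

*Proof of Corollary 2.* Part 1 is (12).

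For the lower bounds, suppose that $|\Delta_ds|\ge b$ at $N\ge c/h$ consecutive interior points of an arithmetic progression in $K$ with step $d$, where $|d|=h$. If $\phi$ controls $t$, then $|\Delta_dt|\le\Delta_d\phi$. The sum of $\Delta_d\phi$ over these points telescopes and is at most $2h\,{\rm Lip}(\phi)$. So either $\sup_K|s-t|\ge b/8$, or $Nb/2\le2h\,{\rm Lip}(\phi)$. By Theorem 1,
$$R_\tau(s)\ge c\min(b,\ \sigma\sqrt b/h).\tag{14}$$

**Part 2.** Let $s_1(u)$ be the distance from $(u_1,u_2)$ to the set $\{(i2^{-j},2^{-j}):i\in\mathbb Z,\ j\ge0\}$, and let the other coordinates of $s$ vanish. This map is 1-Lipschitz. On the line $u_2=2^{-j}$, the function $s_1$ alternates between $0$ and $h=2^{-j-1}$ at steps of length $h$. Taking $h\asymp\sigma^{2/3}$ in (14) gives $R_\tau(s)\ge c\sigma^{2/3}$.

It remains to construct $g$. On the graph of $s$, the function $F_0=2|u|^2-|z|^2$ satisfies the hypothesis of the convex extension theorem, because
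$$2|u-u'|^2-|z-z'|^2\ge|u-u'|^2\ge|x-x'|^2/2.$$
Let $F$ be the extension and put $g=F+|x|^2$. Then $g$ is strongly convex with Lipschitz gradient, and $\nabla_zg=0$ on the graph. So its selection is $s$.

**Part 3.** Let $1\le\alpha\le2$ and $h=\sigma^{2/(\alpha+2)}$. The convolution used for (12) now satisfies $|s-t|\le Ch^\alpha$ and $\|t\|_{\rm dc}\le Ch^{\alpha-2}$, which gives the upper bound. For the lower bound, apply (14) to $s=(ch^\alpha\cos(\pi u_1/h),0,\dots,0)$. For $\alpha>2$, the function $C|u|^2$ controls $s$, and Theorem 1 gives $R_\tau(s)\asymp\sigma$. ∎

### A.3 Proof of the lower bound in Section 5

*Proof of Lemma 2.* By Borell's lemma, $\int e^{\langle\theta,z-\bar z(u)\rangle}d\mu_u\le e$ whenever $|\Sigma(u)^{1/2}\theta|\le c$. The function $v_\theta(w)=v(w)-\log\int e^{\langle\theta,z\rangle}d\mu_w$ is convex. Jensen's inequality gives $v_\theta\le v-\langle\theta,\bar z\rangle$ everywhere, while $v_\theta(u)\ge v(u)-\langle\theta,\bar z(u)\rangle-1$. Hence
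$$0\le\Delta_dv_\theta(u)\le\Delta_dv(u)-\langle\theta,\Delta_d\bar z(u)\rangle+2.$$
Maximising over $\theta$ proves (6).

For (7) we use the $L^2$ approach to Prékopa's theorem (Ball *et al.*, 2003; Cordero-Erausquin *et al.*, 2004). The last step parallels the bound on third moments by the Poincaré constant (Eldan, 2013; Klartag, 2023).

Fix $u$. Both sides of (7) are invariant under affine changes of $z$, so assume $\bar z(u)=0$ and $\Sigma(u)=I$. Let $\mathbb E$ denote expectation under $\mu_u$, and put $\chi=\partial_jV-\mathbb E\partial_jV$. The density decays exponentially and $\nabla V$ grows at most linearly, so we may differentiate under the integral:
$$\partial_j^2v=\mathbb E\partial_j^2V-\mathbb E\chi^2,\qquad \partial_j\Sigma=-\mathbb E[zz^T\chi].$$

For $\psi\in C_c^\infty(\mathbb R^m)$, put $\mathcal L\psi={\rm tr}\,\nabla^2\psi-\langle\nabla_zV,\nabla\psi\rangle$. Such functions are dense in the mean-zero subspace of $L^2(\mu_u)$. Indeed, if $F$ is orthogonal to all of them, then $F$ is smooth by elliptic regularity, and $\mathcal LF=0$. Then $\mathbb E|\nabla(\omega F)|^2=\mathbb E[F^2|\nabla\omega|^2]$ for every smooth cutoff $\omega$, and letting $\omega\to1$ shows that $F$ is constant.

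Integration by parts gives
$$\begin{aligned}\mathbb E(\chi-\mathcal L\psi)^2&=\mathbb E\chi^2+2\mathbb E\langle\nabla_z\partial_jV,\nabla\psi\rangle+\mathbb E\langle\nabla_z^2V\,\nabla\psi,\nabla\psi\rangle+\mathbb E\|\nabla^2\psi\|_{\rm HS}^2\\&\ge-\partial_j^2v+\mathbb E\|\nabla^2\psi\|_{\rm HS}^2.\end{aligned}$$
The inequality holds because the quadratic form $\nabla^2V$ is nonnegative at the vector $(e_j,\nabla\psi)$.

Also $-\mathbb E[zz^T\mathcal L\psi]=\mathbb E[z\nabla\psi^T+\nabla\psi\,z^T]$. The coordinates of $z$ are centred and orthonormal in $L^2(\mu_u)$. Bessel's inequality and the Poincaré inequality therefore give
$$\|\mathbb E[zz^T\mathcal L\psi]\|_{\rm HS}^2\le4\sum_i{\rm Var}(\partial\psi/\partial z_i)\le C\log m\,\big\{\partial_j^2v+\mathbb E(\chi-\mathcal L\psi)^2\big\}.$$
Letting $\mathcal L\psi\to\chi$ in $L^2(\mu_u)$ proves (7). ∎

We now construct the selection. Fix cubes $Q_j=[-jb_0,jb_0]^r$ with $Q_5\subset K$. Fix a smooth function $\psi_0:\mathbb R^r\to[0,1]$ equal to 1 on $B(0,1/20)$ and supported in $B(0,1/10)$. For small $h$, list the points of $h\mathbb Z^r\cap Q_1$ as $w_1,\dots,w_m$, so that $m\asymp h^{-r}$. Put
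$$S(u)=\sum_{k=1}^m\psi_0\big((u-w_k)/h\big)\,e_k,$$
where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

**Proposition 3.** *Let $r\ge3$. There is $c_*>0$ such that, for all small $h$, no log-concave prior has both of the following properties on $Q_4$:*

1. *$v$ is finite and $\Lambda$-Lipschitz, where $\Lambda=c_*m^{1/2+1/r}(\log m)^{-2/r}$;*
2. *$\int|z-S(u)|^2d\mu_u\le32^{-2}$.*

*Proof.* Suppose that such a prior exists. The constants below do not depend on $c_*$.

**1. Smoothing.** Restrict the prior to $Q_4\times\mathbb R^m$, normalise it, and convolve it with $N(0,\kappa I)$. The result is regular. As $\kappa\to0$, its $u$-marginal converges locally uniformly in the interior of $Q_4$. Its integral against $|z-S(u)|^2$ over the section at $u$ is at most
$$\int_{Q_4}\varphi_\kappa(u-w)e^{-v(w)}\big\{(1/32+|S(u)-S(w)|)^2+m\kappa\big\}\,dw,$$
where $\varphi_\kappa$ is the Gaussian density. This tends to $32^{-2}e^{-v(u)}$ uniformly on $Q_3$.

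We may therefore assume that the prior is regular and that, on $Q_3$,
$$|\nabla v|\le2\Lambda,\qquad|\bar z-S|\le1/16,\qquad{\rm tr}\,\Sigma\le16^{-2}.\tag{15}$$
Here the gradient bound follows from uniform convergence and convexity. The divergence theorem and Taylor's formula then give
$$\int_{Q_3}{\rm tr}\,\nabla^2v\le C\Lambda,\qquad\int_{Q_2}\Delta_dv\le C\Lambda|d|^2\quad(|d|\le b_0).\tag{16}$$

**2. A bounded transform of the covariance.** Let $F=I-(I+m\Sigma)^{-1}$, with diagonal entries $F_k\in[0,1]$. With $W=(m\Sigma)^{1/2}(I+m\Sigma)^{-1}$, we have
$$\partial_jF=W\,\Sigma^{-1/2}(\partial_j\Sigma)\Sigma^{-1/2}\,W,\qquad\|W\|_{\rm op}\le1/2.$$
By (7) and (16),
$$\sum_k\int_{Q_2}|\nabla F_k|^2\le C\Lambda\log m.\tag{17}$$
Also $\sum_kF_k\le m\,{\rm tr}\,\Sigma\le m/256$. So the average $\bar F_k$ of $F_k$ over $Q_2$ exceeds $1/4$ for at most $m/64$ indices.

**3. Most $F_k$ are large near $w_k$.** Define $\varrho$ by $\Lambda\varrho^2=c_1\sqrt m$, with $c_1$ a small constant. Then $\varrho\to0$ and $\varrho/h\to\infty$ as $h\to0$.

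Choose $k$ uniformly, then $w$ uniformly in $B(w_k,h/20)$, and independently $d$ uniformly in $B(0,\varrho)$. Put $u=w+d$. For small $h$, the points $w$, $u$ and $u+d$ lie in $Q_2$, and $S(w)=e_k$.

The support of $S$ occupies at most a fraction $5^{-r}$ of each lattice cell. So $S(u)=S(u+d)=0$ with probability at least $0.9$. The density of $w$ is bounded by a constant, so (16) gives $\mathbb E\,\Delta_dv(u)\le C\Lambda\varrho^2$. Since $\Delta_dv\ge0$, Markov's inequality shows that, with probability at least $0.8$,
$$\Delta_dS(u)=e_k\quad\text{and}\quad\Delta_dv(u)\le Cc_1\sqrt m.$$
On this event, (15) and (6) imply
$$\begin{aligned}\sqrt{1-F_k(u)}&=|(I+m\Sigma(u))^{-1/2}e_k|\\&\le|\Delta_d(S-\bar z)(u)|+m^{-1/2}|\Sigma(u)^{-1/2}\Delta_d\bar z(u)|\\&\le\tfrac14+Cm^{-1/2}+Cc_1.\end{aligned}$$
Fix $c_1$ so that this is at most $1/2$ for large $m$.

Thus, for at least half of the indices $k$, we have $F_k(u)\ge3/4$ with conditional probability at least $1/2$. Given $k$, the density of $u$ is at most $C\varrho^{-r}$. For these indices, the set $\{u\in Q_2:F_k(u)\ge3/4\}$ has volume at least $c\varrho^r$.

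**4. Capacity bound.** At least $m/4$ indices satisfy both this volume bound and $\bar F_k\le1/4$. For each of them, the Sobolev–Poincaré inequality on the cube gives
$$\int_{Q_2}|\nabla F_k|^2\ge c\Big(\int_{Q_2}|F_k-\bar F_k|^{2r/(r-2)}\Big)^{(r-2)/r}\ge c\varrho^{r-2}.$$
By (17), $m\varrho^{r-2}\le C\Lambda\log m$. Substituting the value of $\varrho$ gives $\Lambda^{r/2}\ge c\,m^{(r+2)/4}/\log m$, that is, $c_*^{r/2}\ge c$. This is false for small $c_*$. ∎

*Proof of the lower bound in Theorem 2.* If $r\le2$, use Corollary 2 with $m=1$. If $\alpha\ge q$, use Lemma 1. In the remaining case $r\ge3$ and $\alpha<q=1+r/2$. Take
$$h=(\tau L^{-2/r})^{1/(\alpha+q)},\qquad s=c_0h^\alpha S.$$
The bumps have disjoint supports, so $s\in\mathcal H_m^\alpha$ for a small constant $c_0$.

Suppose that a log-concave prior has error less than $\varepsilon=\eta h^\alpha$, where $\eta\le1$ is a constant. For small $\tau$ we have $\sigma\le\varepsilon\le\tau^\beta$. Apply Proposition 2 with $a=\beta$, and divide $z$ by $c_0h^\alpha$. On $Q_4$, the rescaled prior satisfies
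$$\int|z-S(u)|^2d\mu_u\le C\eta^2,\qquad{\rm Lip}(v)\le C\eta h^\alpha/\tau=C\eta h^{-q}L^{-2/r}.$$
Since $h^{-q}\asymp m^{1/2+1/r}$ and $\log m\asymp L$, this contradicts Proposition 3 when $\eta$ is small. Hence $R_\tau(s)\ge\eta h^\alpha\ge\eta L^{-1/3}\tau^\beta$. The stated bound on $m$ follows from $m\asymp h^{-r}$. ∎

### A.4 Proof of the upper bound in Section 5

We may assume $\alpha\le q$, because for larger $\alpha$ the coefficient bound in Step 1 also holds with exponent $q$. Let $h\asymp\tau^{1/(\alpha+q)}$ be a power of $1/2$. Let $U$ be a fixed closed ball containing the 1-neighbourhood of $K$.

**1. Expansion of $s$.** Use a compactly supported $C^2$ wavelet basis with at least $\alpha$ vanishing moments, normalised in the supremum norm (Meyer, 1992). Each basis function $\psi_i$ has a dyadic width $h_i\le1$ and a centre $w_i\in h_i\mathbb Z^r$, and at most $2^r$ functions share a width and a centre. It is supported in $B(w_i,Ch_i)$, with $|\psi_i|\le C$ and $\|\nabla^2\psi_i\|\le Ch_i^{-2}$.

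The usual coefficient estimate, applied to $\langle e,s\rangle$ for every unit vector $e$, shows that the coefficients $b_i\in\mathbb R^m$ of $s$ satisfy $|b_i|\le Ch_i^\alpha$. Keep the $N\le Ch^{-r}$ functions with $h_i\ge h$ whose supports meet $U$. They have $O(L)$ different widths, and
$$\sup_U\Big|s-\sum_ib_i\psi_i\Big|\le Ch^\alpha.\tag{18}$$
Write $\psi=(\psi_1,\dots,\psi_N)$, and let $T_w(u)=\psi(w)+\nabla\psi(w)(u-w)$ be its tangent map at $w$.

**2. Scales.** For $w\in U$ define
$$d_i(w)=\min\big\{\sqrt{h_i},\ \max(h_i,|w-w_i|)\big\},\qquad a_i(w)=h^{-q}d_i(w)^2.$$
We claim that, for all $u,w\in U$,
$$\sum_{i:\,d_i(w)<\sqrt{h_i}}d_i(w)^{-2}\le CLh^{-q},\tag{19}$$
$$\sum_i|b_i|^2a_i(w)^{-2}\le CL^2h^{2\alpha},\tag{20}$$
$$\sum_ia_i(w)\,|\psi_i(u)-T_{w,i}(u)|\le CLh^{-q}|u-w|^2.\tag{21}$$

Consider the indices of one width $H$. For $H\le D<\sqrt H$, at most $C(D/H)^r$ of them have $d_i(w)\le D$. Summing over dyadic shells, their contribution to (19) is at most
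$$CL\max_{H\le D\le\sqrt H}(D/H)^rD^{-2}=CLH^{-q}.$$
Summing over $H$ proves (19).

Since $d_i\ge H$, the sum of $d_i(w)^{-4}$ over all indices of width $H$ is at most $CLH^{-q-2}+CH^{-r-2}\le CLH^{-2q}$. So the left side of (20) is at most $CLh^{2q}\sum_HH^{2\alpha-2q}$. As $\alpha\le q$, this proves (20).

In (21), a term vanishes unless $u$ or $w$ lies in the support of $\psi_i$. This leaves a bounded number of terms of each width, and there are two cases.

- If $w$ is in the support, then $d_i(w)\le Ch_i$, and the Taylor remainder is at most $C|u-w|^2/h_i^2$.
- If only $u$ is in the support, then $d_i(w)\le Ch_i+|u-w|$ and $T_{w,i}=0$. The remainder is then at most $C\min(1,|u-w|^2/h_i^2)$.

In both cases the term is at most $Ch^{-q}|u-w|^2$, which proves (21).

**3. A likelihood ratio bound.** Let $\nu_w(\xi)=\prod_i\frac12a_i(w)e^{-a_i(w)|\xi_i|}$ on $\mathbb R^N$. We claim that, for each $u\in U$, with probability at least $1/2$ under $\nu_u$,
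$$Z(w):=\log\frac{\nu_u(\xi)}{\nu_w(\xi)}\le CL+CL^2h^{-q}|u-w|^2\quad\text{for all }w\in U.\tag{22}$$

Put $\theta_i=a_i(w)/a_i(u)$ and $E_i=a_i(u)|\xi_i|$. The $E_i$ are independent standard exponential variables, and
$$Z(w)=J+\sum_i(\theta_i-1)(E_i-1),\qquad J=\sum_iJ_i,\quad J_i=\theta_i-1-\log\theta_i.$$
The inequality $\log x\ge1-1/x$ gives $x^2-1-2\log x\le(x-1)^2(1+2/x)$. Take $x=d_i(w)/d_i(u)$. Since $d_i$ is 1-Lipschitz,
$$J_i\le3|u-w|^2/\min(d_i(u),d_i(w))^2.$$
Also $J_i=0$ unless this minimum is less than $\sqrt{h_i}$. So (19), applied at $u$ and at $w$, gives $J\le CLh^{-q}|u-w|^2$.

Next, $(\theta_i-1)^2\le C(J_i+J_i^2)$, so $Z(w)$ has standard deviation at most $C(1+J)$. Take a net of $U$ with mesh $h^{r+2}$ and at most $e^{CL}$ points. By Borell's lemma and a union bound, (22) holds on the net with probability at least $3/4$.

With probability at least $3/4$ we also have $\sum_iE_i\le4N$. In that case $Z$ is $Ch^{-r-2}$-Lipschitz, because $\theta_i$ and $\log\theta_i$ are $2h^{-2}$-Lipschitz in $w$. On the intersection of the two events, (22) extends from the net to $U$ with a larger constant.

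**4. A log-concave minorant.** Let $\Lambda=C_1L^2h^{-q}$ with $C_1$ large, and define
$$\Gamma(u,\zeta)=\inf_{w\in U}\ \nu_w\big(\zeta-T_w(u)\big)\,e^{\Lambda|u-w|^2},\qquad u\in U,\ \zeta\in\mathbb R^N.$$
For each $w$, both $T_w(u)$ and $|u-w|^2-|u|^2$ are affine in $u$. Hence $e^{-\Lambda|u|^2}\Gamma(u,\zeta)$ is an infimum of log-concave functions, and is itself log-concave.

Write $\xi=\zeta-\psi(u)$. Taking $w=u$ shows that $\Gamma\le\nu_u(\xi)$. On the event (22), inequality (21) and the choice of $\Lambda$ give $\Gamma\ge e^{-CL}\nu_u(\xi)$. Therefore
$$\tfrac12e^{-CL}\le\int\Gamma(u,\zeta)\,d\zeta\le1\qquad(u\in U).\tag{23}$$

**5. The prior.** Let $\omega$ be the uniform density on $B(0,h^\alpha)\subset\mathbb R^m$, and put
$$\pi(u,z)=\mathbf 1_K(u)\,e^{-\Lambda|u|^2}\int\Gamma(u,\zeta)\,\omega\Big(z-\sum_ib_i\zeta_i\Big)\,d\zeta.$$
This is a marginal of a log-concave function, so it is log-concave. On $K$ we have $v(u)=\Lambda|u|^2-\log\int\Gamma\,d\zeta$. This expression is convex on $U$, and by (23) it lies between $0$ and $C\Lambda$ there. So $v$ is $C\Lambda$-Lipschitz on $K$.

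By (23), the conditional density of $\xi$ given $u$ is at most $2e^{CL}\nu_u$. Under $\nu_u$ the coordinates are independent and centred, so (20) gives $\mathbb E|\sum_ib_i\xi_i|^2\le CL^2h^{2\alpha}$. Apply Borell's lemma under $\nu_u$, with $k$ a large multiple of $L$ to absorb the factor $2e^{CL}$. Together with (18), this gives
$$\mu_u\big(|z-s(u)|>CL^2h^\alpha\big)\le\tau\qquad(u\in K).$$
Proposition 1 now yields
$$R_\tau(s)\le C\big(\sigma+\tau L^2h^{-q}+L^2h^\alpha\big)\le CL^2\tau^{\alpha/(\alpha+q)},$$
with $C$ independent of $m$. This completes the proof of Theorem 2. ∎
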